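# Nash Regret in Multi-Armed Bandits: Optimal Rates and a Vanishing Price of Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

Nash regret compares the best mean $\mu^*$ of a $k$-armed bandit instance with the geometric mean of an algorithm's expected rewards over $T$ rounds. For rewards in $[0,1]$, Barman, Khan, Maiti, and Sawarni bounded it by $O(\sqrt{k\log T/T})$ when $T$ is known, with a further factor of $\log T$ when it is not.

We give an anytime algorithm with Nash regret $O(\sqrt{\mu^*k/T})$ for all $k$ and $T$, which is minimax optimal up to an absolute constant. The same algorithm has a logarithmic gap-dependent bound and attains the minimax rate for every generalized-mean welfare with $p\le 1$. For $p<-1$, this rate is $\min\{1,\sqrt{k/T}+k^{|p|}/T\}$, a polynomial improvement on the best earlier bound. Finally, we show that the ratio of minimax Nash regret to minimax average regret tends to $1$ as $T/k\to\infty$.

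## 1 Introduction

In many applications of multi-armed bandits, each round serves a different person, such as a patient in a clinical trial. Average regret ignores how the cost of learning is divided among these people. To account for this division, Barman, Khan, Maiti, and Sawarni [BKMS22] evaluate an algorithm by the geometric mean of its per-round expected rewards. This mean is the Nash social welfare, a standard criterion in fair division [Mou04]. Its shortfall from the best mean is called *Nash regret*.

For rewards in $[0,1]$ and sufficiently large $T$, they obtain Nash regret $O(\sqrt{k\log T/T})$ with a known horizon and $O(\sqrt{k\log T/T}\,\log T)$ with an unknown one. The lower bound inherited from average regret is $\Omega(\sqrt{k/T})$. Later work has covered other reward models and welfare functions but, to our knowledge, has not closed this gap. We close it, and show that asymptotically the Nash objective does not even change the leading constant.

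**Our Results and Techniques.** We work in the model of [BKMS22] and prove three theorems.

- An anytime algorithm has Nash regret $O(\sqrt{\mu^*k/T})$ at every $T\ge1$. It also satisfies a gap-dependent bound of order $(\log T)/T$, which answers a question raised in [BKMS22] (Theorem 1).
- The same algorithm is minimax optimal for every $p$-mean welfare with $p\le1$, up to a factor that depends only on $p$ (Theorem 2). It does not take $p$ as input.
- For a known horizon $T\ge k$, minimax Nash regret exceeds minimax average regret by only $O((k/T)^{3/5})$ (Theorem 3).

Two ideas drive the proofs. The first is a *random clock*. We run a base algorithm at a random speed and repeat its latest choice whenever it is paused. Each agent then receives a randomly indexed choice of the base algorithm. As a result, a bound on cumulative reward becomes a bound on every agent's expected reward.

The second idea handles the first $k/\mu^*$ rounds, in which additive regret bounds are vacuous. We sample uniformly, *shortlist* the arms that have paid a reward, and run a bandit algorithm on the shortlist. A long shortlist means that much reward has already been collected, and a short one is cheap to learn. This gives agent $t$ an expected reward of order at least $\mu^*\min\{1,(1+\mu^*t)/k\}$, without knowledge of $\mu^*$. No algorithm can guarantee more, up to a constant.

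**Additional Related Work.** Krishna et al. [KJBT25] study $p$-mean regret under a lower bound on all the means. For sub-Gaussian rewards with nonnegative means, Sarkar, Pandey, and Ray Chowdhury [SPC25] obtain Nash regret $O(\sqrt{k\log k\log T/T})$, along with bounds for negative $p$.

Closest to Theorem 2 is the work of Sarkar, Dutta, and Ray Chowdhury [SDC26]. In the broader sub-Gaussian model, they determine the rate $\sqrt{k^{\max\{1,|p|\}}/T}$ for $p<0$, up to logarithmic factors. Their lower bound uses Gaussian rewards, and Theorem 2 shows that for $p<-1$ it does not extend to rewards in $[0,1]$. For example, at $p=-3$ and $T=k^5$, their upper bound is $\widetilde O(1/k)$ and ours is $O(1/k^2)$. Nash regret has also been studied for linear bandits [SPB23, SPC26] and along individual trajectories [Gho26].

Several of our ingredients have precedents. Our index policy is anytime MOSS [AB09, DP16] applied to square roots of means, and its analysis follows [LS20, Chapter 9]. We claim no novelty for this component; see [MG17, QJZ23, ZBZC26] for related variance-sensitive methods. Ending exploration at a reward threshold comes from [BKMS22], and alternating protective pulls with exploratory ones appears in [SDC26]. The random clock is an online form of the classical device of recommending a random past action [BMS11]. High-probability per-round bounds, with logarithmic factors, appear in [LLWY24].

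## 2 Notation and Preliminaries

There are $k\ge2$ arms. Arm $i$ yields independent rewards from an unknown distribution on $[0,1]$ with mean $\mu_i$. Fix an arm $i^*$ with the largest mean $\mu^*$, and put $\Delta_i=\mu^*-\mu_i$. We may assume that some gap is positive, since otherwise every regret below is zero. Let $\Delta_{\min}$ be the smallest positive gap. Logarithms are natural, $x_+=\max\{x,0\}$, and $\log_+x=(\log x)_+$.

Let $I_t$ be the arm pulled in round $t$, and write $m_t=\mathbb E[\mu_{I_t}]$. Nash regret and, for $p\le1$ with $p\neq0$, the $p$-mean regret are
$$
\mathrm{NR}_T=\mu^*-\Big(\prod_{t=1}^Tm_t\Big)^{1/T},\qquad
\mathrm R^p_T=\mu^*-\Big(\frac1T\sum_{t=1}^Tm_t^p\Big)^{1/p}.
$$
Set $\mathrm R^0_T=\mathrm{NR}_T$; the case $p=1$ is average regret. The $p$-mean is extended by continuity to profiles with a zero entry. It is concave, coordinatewise nondecreasing, and positively homogeneous. It is also nondecreasing in $p$, so $\mathrm R^p_T$ is nonincreasing in $p$.

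Let $V_p(k,T)$ be the infimum over algorithms, which may know $T$ and $p$, of the supremum of $\mathrm R^p_T$ over instances. The lower bound of Auer et al. [ACFS02] provides an absolute constant $c_1>0$ such that
$$
V_p(k,T)\ge V_1(k,T)\ge c_1\min\{1,\sqrt{k/T}\}.\tag{1}
$$

The cumulative regret of an algorithm $\mathcal X$ is $\mathrm{Reg}_{\mathcal X}(n)=\sum_{t\le n}\mathbb E[\Delta_{I_t}]$. We also use
$$
\rho(t)=\min\Big\{1,\frac{1+\mu^*t}{k}\Big\},\qquad
\Gamma_T=\sum_{i:\Delta_i>0}\frac{\mu^*\log T}{\Delta_i}+\frac{k\mu^*}{\Delta_{\min}},
$$
$$
\Psi_p(k)=\begin{cases}k,&-1<p\le1,\\ k\log k,&p=-1,\\ k^{|p|},&p<-1.\end{cases}
$$
Note that $\Gamma_T\ge k$. Constants in $O(\cdot)$ are absolute unless a subscript shows a dependence.

Two conventions apply throughout. First, as in [AG12], our algorithms replace each reward $X$ by a Bernoulli$(X)$ draw. This preserves the means, so we treat all rewards as binary. Second, a subroutine sees only the rewards passed to it. In the analysis, each subroutine has its own random bits and its own table of independent rewards. Its entire run is then defined whether or not it is fully executed, and separate subroutines have independent runs.

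## 3 The Random Clock Algorithm

We first define an index policy, RootMOSS, on a set of $\kappa\ge1$ arms. Suppose it has pulled arm $i$ a total of $n_i$ times, with empirical mean $\widehat\mu_i$. For its $t$th pull, it chooses an arm that maximizes
$$
\sqrt{\widehat\mu_i}+\sqrt{\frac4{n_i}\log_+\frac{t}{\kappa n_i}},
$$
where the index is $+\infty$ if $n_i=0$. Our algorithm combines two subroutines.

- $\mathcal M$ is RootMOSS on all $k$ arms.
- $\mathcal S$ runs in epochs with parameters $n=1,2,4,\dots$. In epoch $n$, it first makes $n$ independent, uniformly random pulls. Let $H$ be the set of arms that returned a $1$ in these pulls. It then runs a fresh copy of RootMOSS on $H$ for $n$ pulls, or pulls arm $1$ for $n$ pulls if $H$ is empty.

> **Algorithm 1: Random Clock**
>
> **Input:** Number of arms $k$.
>
> 1. Draw $U\in(0,1]$ with density $2u$. Initialize $\mathcal M$ and $\mathcal S$, and set $s=0$.
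> 2. For each round $t=1,2,\dots$:
>    - If $\lceil Ut\rceil>s$, increase $s$ by one and choose an arm $J_s$ as follows. If $s$ is odd and the total reward of $\mathcal M$ so far is less than $k$, then $\mathcal S$ chooses. Otherwise, $\mathcal M$ chooses. Pull $J_s$ and pass the reward to the subroutine that chose it.
>    - Otherwise, pull $J_s$ again and pass the reward to neither subroutine.

We write $\mathcal A$ for Algorithm 1, and $\mathcal B$ for the base algorithm that pulls $J_1,J_2,\dots$ without pauses. We call $s$ a *step*. Since $0<U\le1$, we have $I_t=J_{\lceil Ut\rceil}$. The sequence $(J_s)$ is independent of $U$.

**Theorem 1.** *There is an absolute constant $C$ such that, for every instance and every $T\ge1$, Algorithm 1 satisfies*
$$
\mathrm{NR}_T\le C\min\left\{\sqrt{\frac{\mu^*k}{T}},\ \frac{\Gamma_T}{T}\right\}.
$$

### 3.1 Regret Analysis

We begin with the guarantee for the index policy, which is proved in Appendix A. Put $K=132$.

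**Lemma 1.** *On any instance with $\kappa\ge1$ arms and best mean $\mu^*$, the cumulative regret of RootMOSS after $T$ pulls is at most $K\sqrt{\mu^*\kappa T}$. Moreover, $\mathrm{Reg}_{\mathcal M}(T)\le328\,\Gamma_T$.*

To turn welfare into a sum over rounds, define for $q>0$ the convex, nonnegative loss
$$
\ell_q(m)=\frac{\mu^*}{q}\left(\Big(\frac{\mu^*}{m}\Big)^q-1\right),\qquad 0<m\le\mu^*.
$$
Appendix B verifies the following two properties.

**Claim 2.**

1. *The $(-q)$-mean of any $x_1,\dots,x_T\in(0,\mu^*]$ is at least $\mu^*-\frac1T\sum_t\ell_q(x_t)$.*
2. *If $m=(1-u)\mu^*$ with $0\le u\le\frac12$, then $\ell_q(m)\le(1+2^{q+2}u)(\mu^*-m)$.*

The remaining lemmas, proved in Appendix C, have the following roles.

- Lemma 3 bounds the time an algorithm needs to reach a reward threshold.
- Lemma 4 bounds from below the reward of one epoch of $\mathcal S$.
- Lemmas 5 and 6 give additive and multiplicative guarantees for every round.

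**Lemma 3.** *Let $G_j$ be the total binary reward of an algorithm $\mathcal X$ in its first $j$ pulls, with $G_0=0$. For all integers $b,n\ge1$,*
$$
\mu^*\sum_{j=1}^n\mathbb P\{G_{j-1}<b\}\le b+\mathrm{Reg}_{\mathcal X}(n).
$$

**Lemma 4.** *The expected total reward of $\mathcal S$ in its complete epoch $n$ is at least $\mu^*n\rho(n)/(4K^2)$.*

**Lemma 5.** *For all $t,T\ge1$, Algorithm 1 satisfies*
$$
\mu^*-m_t\le530\sqrt{\mu^*k/t},\qquad
\mathrm{Reg}_{\mathcal A}(T)\le\min\big\{530\sqrt{\mu^*kT},\ 1314\,\Gamma_T\big\}.
$$

Put $\Lambda=1060^2$. Lemma 5 implies that $m_t\ge\mu^*/2$ for all $t>\Lambda k/\mu^*$.

**Lemma 6.** *There is an absolute constant $c>0$ such that Algorithm 1 satisfies $m_t\ge c\,\mu^*\rho(t)$ for all $t\ge1$.*

### 3.2 Proof of Theorem 1

We bound $\Phi_T=\sum_{t\le T}\ell_q(m_t)$ for arbitrary $q>0$, since Section 4 uses the same bound.

*Late rounds.* For $t>\Lambda k/\mu^*$, Claim 2 gives $\ell_q(m_t)\le(1+2^{q+1})(\mu^*-m_t)$. These rounds contribute $O_q(\mathrm{Reg}_{\mathcal A}(T))$.

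*Early rounds.* For $t\le\Lambda k/\mu^*$, Lemma 6 gives $\ell_q(m_t)\le\mu^*\rho(t)^{-q}/(qc^q)$. Define
$$
f(x)=\Big(\frac{k}{1+\mu^*x}\Big)^q\,\mathbf 1\{1+\mu^*x\le k\}.
$$
This function is nonincreasing on $[0,\infty)$, and $\rho(t)^{-q}\le1+f(t)$. Hence
$$
\mu^*\sum_{t\le\Lambda k/\mu^*}\rho(t)^{-q}
\le\Lambda k+\mu^*\int_0^\infty f(x)\,dx
=\Lambda k+\int_1^k\Big(\frac ky\Big)^qdy
=O_q(\Psi_{-q}(k)).
$$

Adding the two contributions yields, for every $T\ge1$,
$$
\Phi_T=O_q\big(\mathrm{Reg}_{\mathcal A}(T)+\Psi_{-q}(k)\big).\tag{2}
$$

Now take $q=1/2$. By monotonicity in $p$ and Claim 2,
$$
\mathrm{NR}_T\le\mathrm R_T^{-1/2}\le\frac{\Phi_T}{T}
=O\Big(\frac{\mathrm{Reg}_{\mathcal A}(T)+k}{T}\Big).
$$
Lemma 5 and $k\le\Gamma_T$ give the gap-dependent bound. If $k\le\mu^*T$, then $k\le\sqrt{\mu^*kT}$, and Lemma 5 gives the other bound as well. If $k>\mu^*T$, then directly $\mathrm{NR}_T\le\mu^*\le\sqrt{\mu^*k/T}$. ∎

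**Remark 1.** The guarantee is ex ante, as the definition in [BKMS22] requires: each $m_t$ averages over all randomness, including $U$. It does not bound the trajectory-wise variant, which needs a positive lower bound on the means [Gho26].

**Remark 2.** The constant $C$ produced by this proof is large. Section 4.2 moves it into a lower-order term when the horizon is known.

## 4 Generalized Means and the Leading Constant

This section first shows that Algorithm 1 has the optimal rate for every $p$-mean. It then uses Algorithm 1 as a subroutine to match the leading constant of minimax average regret.

### 4.1 Tight Guarantee for $p$-Mean Regret

The next lemma shows that Lemma 6 is optimal up to its constant. These instances, and the averaging over them, are Bernoulli counterparts of the Gaussian construction in [SDC26].

**Lemma 7.** *Fix $\mu\in(0,1]$. In instance $i$, let arm $i$ be Bernoulli$(\mu)$ and let all other arms pay $0$. The expected rewards $m_t^{(i)}$ of any algorithm on these instances satisfy*
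$$
\frac1k\sum_{i=1}^km_t^{(i)}\le\mu\min\Big\{1,\frac{1+\mu(t-1)}k\Big\}.
$$

*Proof.* Run the algorithm, with the same random bits, on the instance in which every reward is $0$. In that run, let $I_t^0$ be the arm pulled in round $t$, and let $N_i$ count the pulls of arm $i$ before round $t$.

If the first $N_i$ rewards in the table of arm $i$ are all $0$, then the run on instance $i$ also pulls $I_t^0$ in round $t$. Since $N_i$ is independent of this table,
$$
m_t^{(i)}/\mu\le\mathbb P\{I_t^0=i\}+\mu\,\mathbb E[N_i].
$$
Sum over $i$, using $\sum_iN_i=t-1$. The other bound follows from $m_t^{(i)}\le\mu$. ∎

**Theorem 2.** *For every $p\le1$, every instance, and every $T\ge1$, Algorithm 1 satisfies*
$$
\mathrm R^p_T=O_p\left(\sqrt{\frac{\mu^*k}T}+\frac{\Psi_p(k)}T\right).
$$
*Moreover, for all $k\ge2$ and $T\ge1$,*
$$
V_p(k,T)=\Theta_p\left(\min\left\{1,\ \sqrt{\frac kT}+\frac{\Psi_p(k)}T\right\}\right).
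$$

*Proof.* Put $q=\max\{-p,1/2\}$. Then $\Psi_{-q}=\Psi_p$ and $\mathrm R_T^p\le\mathrm R_T^{-q}\le\Phi_T/T$. The upper bounds follow from (2), Lemma 5, and $\mathrm R^p_T\le1$.

If $p>-1$ or $T<k$, the lower bound follows from (1). So let $q=-p\ge1$ and $T\ge k$, and apply Lemma 7 with $\mu=1$. By concavity and monotonicity, on some instance the welfare is at most that of the profile $(\min\{1,t/k\})_{t\le T}$. This welfare equals
$$
(1+Q/T)^{-1/q},\qquad\text{where }Q=\sum_{t=1}^k\big((k/t)^q-1\big).
$$
The function $x\mapsto1-(1+x)^{-1/q}$ is concave, increasing, and zero at $0$. Therefore
$$
V_p(k,T)\ge(1-2^{-1/q})\min\{1,Q/T\}.
$$
By (1), we also have $V_p(k,T)\ge c_1\sqrt{k/T}\ge c_1k/T$. Since $Q+k=\sum_{t\le k}(k/t)^q\ge\Psi_p(k)$, averaging these three lower bounds proves the claim. ∎

### 4.2 Matching the Leading Constant

Fix $T\ge k$. Choose an algorithm $\mathcal O$ whose cumulative regret over $T$ rounds is at most
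$$
R=T\,V_1(k,T)+1
$$
on every instance. Lemma 1 implies that $R\le133\sqrt{kT}$.

The algorithm $\mathcal O$ may treat particular rounds very badly, so we start it after a random delay that spreads its losses over many agents. This suffices unless $\mu^*$ is small. In that case, Algorithm 1 already has regret far below $\sqrt{k/T}$. A short test chooses between the two options.

> **Algorithm 2: Test and Delay**
>
> **Input:** Number of arms $k$, horizon $T$, and algorithm $\mathcal O$. Execution stops after $T$ rounds.
>
> 1. Set $\eta=(k/T)^{1/5}$ and $L=\lceil\eta T\rceil$.
> 2. Run $\mathcal A$ for $L$ rounds, and let $G$ be the total binary reward of these rounds.
> 3. If $G<\eta L$, run a fresh copy of $\mathcal A$ from then on.
> 4. Otherwise, draw $D$ uniformly from $\{L,\dots,2L-1\}$. Run a fresh copy of $\mathcal A$ for $D$ rounds, and then run $\mathcal O$.

**Theorem 3.** *For every $p\le1$ and $T\ge k$, Algorithm 2 satisfies, on every instance,*
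$$
\mathrm R^p_T\le V_1(k,T)+O_p\left(\Big(\frac kT\Big)^{3/5}+\frac{\Psi_p(k)}T\right).
$$
*In particular, minimax Nash regret satisfies*
$$
1\le\frac{V_0(k,T)}{V_1(k,T)}\le1+O\big((k/T)^{1/10}\big).
$$

#### 4.2.1 Proof of Theorem 3

As before, it suffices to treat $p=-q$ with $q\ge1/2$. We may assume that $\eta\le2652^{-2}$, since otherwise the bound follows from $\mathrm R^p_T\le1$. Write $E=\eta^3T+\Psi_p(k)$. Since $k=\eta^5T$ and $\eta T\le L\le2\eta T$,
$$
\sqrt{kT}=\eta^{5/2}T,\qquad\sqrt{kL}\le2\eta^3T,\qquad\sqrt{k/L}\le\eta^2,\qquad1/L\le\eta^4.
$$

In this proof, $m_t$ and $\Phi_n$ refer to $\mathcal A$, and $o_s$ is the expected reward of $\mathcal O$ in its $s$th round. By (2) and Lemma 5,
$$
\Phi_L=O_q(E),\qquad\Phi_T=O_q\big(\sqrt{\mu^*}\,\eta^{5/2}T+\Psi_p(k)\big).\tag{3}
$$

Let $\pi=\mathbb P\{G\ge\eta L\}$. The first $L$ expected rewards of Algorithm 2 are $m_1,\dots,m_L$. For $1\le t\le T-L$, its expected reward in round $L+t$ is $(1-\pi)m_t+\pi m'_t$, where
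$$
m'_t=\mathbb P\{D\ge t\}\,m_t+\frac1L\sum_{d=L}^{\min\{2L-1,\,t-1\}}o_{t-d}.
$$

*Case 1: $\mu^*<\eta/2$.* The variable $G-\sum_{t\le L}\mu_{I_t}$ is a sum of martingale differences, with variance at most $\mu^*L\le\eta L/2$. Also, $\sum_{t\le L}\mu_{I_t}\le\eta L/2$. Chebyshev's inequality gives $\pi\le2/(\eta L)$, so $\pi\mu^*\le1/L\le\eta^4$.

The profile of Algorithm 2 dominates $(1-\pi)\cdot(m_1,\dots,m_L,m_1,\dots,m_{T-L})$. Homogeneity, Claim 2, and (3) now give
$$
\mathrm R_T^p\le\pi\mu^*+\frac{\Phi_L+\Phi_T}T=O_q(E/T).
$$

*Case 2: $\mu^*\ge\eta/2$.* Apply Lemma 3 to $\mathcal A$ with $n=L$ and $b=\lceil\eta L\rceil$. Each probability in that lemma is at least $1-\pi$. With Lemma 5, this gives
$$
(1-\pi)\mu^*\le\eta+\frac1L+530\sqrt{k/L}=O(\eta).
$$
Since $(1-\pi)\sqrt{\mu^*}\le\sqrt{(1-\pi)\mu^*}$, it follows from (3) that
$$
(1-\pi)\Phi_T=O_q(E).\tag{4}
$$

Next we bound the loss of $(m'_t)$. For $t\le L$, we have $m'_t=m_t$. For $t>L$,
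$$
\mu^*-m'_t\le(\mu^*-m_t)\mathbf 1\{t<2L\}+e_t,\qquad
e_t=\frac1L\sum_{d=L}^{\min\{2L-1,\,t-1\}}(\mu^*-o_{t-d}).
$$
For fixed $t$, the indices $t-d$ are distinct, so $e_t\le R/L\le133\eta^{3/2}$. Summing first over $t$ for each fixed $d$ shows that $\sum_te_t\le R$. For $t>L$, Lemma 5 therefore gives
$$
\frac{\mu^*-m'_t}{\mu^*}\le\frac{530\eta^2+133\eta^{3/2}}{\eta/2}\le1326\sqrt\eta\le\frac12.
$$
By Claim 2,
$$
\sum_{t\le T-L}\ell_q(m'_t)\le\Phi_L+\big(1+O_q(\sqrt\eta)\big)\big(\mathrm{Reg}_{\mathcal A}(2L)+R\big)\le R+O_q(E).\tag{5}
$$
The last inequality holds because $\mathrm{Reg}_{\mathcal A}(2L)$ and $\sqrt\eta\,R$ are both $O(\eta^3T)$.

Finally, Claim 2, the convexity of $\ell_q$, and (3)–(5) yield
$$
T\,\mathrm R^p_T\le\Phi_L+(1-\pi)\Phi_T+\pi\sum_{t\le T-L}\ell_q(m'_t)\le R+O_q(E).
$$

In both cases, $\mathrm R^p_T\le V_1(k,T)+O_q(E/T)$, which is the first assertion. The second follows from $\Psi_0(k)/T\le(k/T)^{3/5}$ and (1). ∎

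## 5 Conclusion and Future Work

For rewards in $[0,1]$, Nash regret has the same minimax rate as average regret, and one anytime algorithm attains the optimal rate for every generalized mean with $p\le1$. For fixed $k$ and $p$, the ratio $V_p(k,T)/V_1(k,T)$ tends to $1$ as $T$ grows.

We do not know the true order of $V_0(k,T)-V_1(k,T)$; the exponent $3/5$ may be improvable. It also remains to see whether random clocks can remove the logarithmic factors for sub-Gaussian rewards and linear bandits. Our shortlist argument uses bounded nonnegative rewards and treats the arms separately, so those settings would need a replacement for it.

## A Proof of Lemma 1

We first record a concentration bound on the square-root scale.

**Lemma 8.** *Let $S_n$ be the partial sums of independent Bernoulli$(\theta^2)$ variables, where $\theta\in[0,1]$. For every integer $r\ge1$ and every $z>0$, each of the events*
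$$
\{\exists n\ge r:\sqrt{S_n/n}\ge\theta+z\},\qquad\{\exists n\ge r:\sqrt{S_n/n}\le\theta-z\}
$$
*has probability at most $e^{-rz^2}$.*

*Proof.* The case $\theta=0$ is trivial. Let $y=\theta+z$ for the first event and $y=\theta-z$ for the second.

Suppose $y>0$, and put $\lambda=\log(y/\theta)\ge1-\theta/y$. The process $\exp(\lambda S_n-n\theta^2(e^\lambda-1))$ is a nonnegative supermartingale that starts at $1$. At an index $n$ that witnesses the event, we have $\lambda S_n\ge\lambda ny^2$. The exponent is then at least
$$
n\big(y^2(1-\theta/y)-\theta^2(y/\theta-1)\big)=nz^2\ge rz^2.
$$
The maximal inequality for nonnegative supermartingales gives the bound. The case $y=0$ follows by letting $y\downarrow0$, and for $y<0$ the event is empty. ∎

We now prove Lemma 1. Put $\theta_i=\sqrt{\mu_i}$, $\theta^*=\sqrt{\mu^*}$, and $d_i=\theta^*-\theta_i$. Then
$$
\Delta_i\le2\theta^*d_i.\tag{6}
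$$
Let $\widehat\theta_{i,n}$ be the square root of the mean of the first $n$ rewards of arm $i$, and define
$$
w(t,n)=\sqrt{\frac4n\log_+\frac t{\kappa n}},\qquad
Z_t=\max_{1\le n\le t}\big(\theta^*-\widehat\theta_{i^*,n}-w(t,n)\big)_+.
$$
The width $w$ is nondecreasing in $t$ and nonincreasing in $n$. At pull $t$, the index of $i^*$ is at least $\theta^*-Z_t$.

Fix $z>0$. Apply Lemma 8 to each block $2^j\le n<2^{j+1}$, with deviation $z+w(t,2^{j+1})$. This gives
$$
\mathbb P\{Z_t\ge z\}\le\sum_{j\ge0}\exp\Big(-2^jz^2-2\log_+\frac t{\kappa2^{j+1}}\Big)\le\frac{4\kappa^2}{t^2}\sum_{j\ge0}4^je^{-2^jz^2}.
$$
Since $4^je^{-2^jz^2}\le\frac83\int_{2^{j-1}}^{2^j}xe^{-xz^2}dx$, the last sum is at most $8/(3z^4)$. Hence $\mathbb P\{Z_t\ge z\}\le\min\{1,(4\kappa/(tz^2))^2\}$. Comparing the sum over $t$ with an integral, we get
$$
\sum_{t\ge1}\mathbb P\{Z_t\ge z\}\le\frac{8\kappa}{z^2}.\tag{7}
$$

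Fix $\varepsilon>0$. We split $\mathbb E\sum_{t\le T}d_{I_t}$ according to three kinds of pulls.

*(a) Pulls with $d_{I_t}<\varepsilon$.* These contribute at most $\varepsilon T$. They contribute nothing if $\varepsilon$ is the smallest positive $d_i$.

*(b) Pulls with $d_{I_t}\ge\varepsilon$ and $Z_t\ge d_{I_t}/2$.* By (7), these contribute at most
$$
2\sum_t\mathbb E\big[Z_t\mathbf 1\{Z_t\ge\varepsilon/2\}\big]\le2\Big(\frac\varepsilon2\cdot\frac{32\kappa}{\varepsilon^2}+\int_{\varepsilon/2}^\infty\frac{8\kappa}{z^2}dz\Big)=\frac{64\kappa}\varepsilon.
$$

*(c) Pulls of an arm $i$ with $d_i\ge\varepsilon$ and $Z_t<d_i/2$.* At such a pull, the index of $i$ exceeds $\theta_i+d_i/2$. If $i$ has been pulled $n$ times before, then one of the following holds:
$$
n=0,\qquad w(T,n)>d_i/4,\qquad\widehat\theta_{i,n}\ge\theta_i+d_i/4.
$$
Each value of $n$ occurs at most once. The second alternative forces $n<d_i^{-2}$ or $n<64d_i^{-2}\log_+(Td_i^2/\kappa)$. By Lemma 8, the expected number of $n$ satisfying the third is at most $\sum_{n\ge1}e^{-nd_i^2/16}\le16/d_i^2$. Since $d_i\le1$, arm $i$ contributes at most
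$$
\frac{18+64\log_+(Td_i^2/\kappa)}{d_i}.
$$

Take $\varepsilon=9\sqrt{\kappa/T}$ and use $\log_+(x^2)\le2x/e$ for $x>0$. The three contributions sum to at most
$$
\Big(9+\frac{82}9+\frac{128}e\Big)\sqrt{\kappa T}\le66\sqrt{\kappa T}.
$$
By (6), the cumulative regret is at most $132\sqrt{\mu^*\kappa T}$.

For the second assertion, let $\kappa=k$ and take $\varepsilon$ to be the smallest positive $d_i$. Inequality (6) also gives $1/d_i\le2\theta^*/\Delta_i$, so
$$
\mathrm{Reg}_{\mathcal M}(T)\le4\mu^*\Big(\frac{82k}{\Delta_{\min}}+\sum_{i:\Delta_i>0}\frac{64\log T}{\Delta_i}\Big)\le328\,\Gamma_T.
$$
This proves both assertions. ∎

## B Proof of Claim 2

For the first part, put $a=\sum_t\ell_q(x_t)/(\mu^*T)\ge0$. The $(-q)$-mean equals $\mu^*(1+qa)^{-1/q}$, which is at least $\mu^*e^{-a}\ge\mu^*(1-a)$.

For the second part, the mean value theorem gives $\ell_q(m)\le\mu^*u(1-u)^{-q-1}$. By convexity on $[0,\frac12]$,
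$$
(1-u)^{-q-1}\le1+2u(2^{q+1}-1)\le1+2^{q+2}u.
$$
Since $\mu^*u=\mu^*-m$, the claim follows. ∎

## C Missing Proofs from Section 3.1

**Proof of Lemma 3.** Let $Y_j$ be the $j$th reward. The event $\{G_{j-1}<b\}$ is determined before $Y_j$ is drawn, so
$$
\mu^*\,\mathbb P\{G_{j-1}<b\}=\mathbb E\big[\mathbf 1\{G_{j-1}<b\}(Y_j+\Delta_{I_j})\big].
$$
Sum over $j\le n$. Because rewards are binary, $\sum_j\mathbf 1\{G_{j-1}<b\}Y_j\le b$. The gap terms contribute at most $\mathrm{Reg}_{\mathcal X}(n)$. ∎

**Proof of Lemma 4.** Condition on any outcome of the $n$ uniform pulls for which $i^*\in H$. These pulls have earned at least $|H|$. By Lemma 1, the next $n$ pulls earn at least $(\mu^*n-K\sqrt{\mu^*n|H|})_+$ in expectation. With $y=\sqrt{|H|/(\mu^*n)}$, the total is at least
$$
\mu^*n\big(y^2+(1-Ky)_+\big)\ge\frac{\mu^*n}{K^2}.
$$
The inequality holds because the function of $y$ decreases on $[0,1/K]$ and increases afterwards. Moreover,
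$$
\mathbb P\{i^*\in H\}=1-(1-\mu^*/k)^n\ge1-e^{-\mu^*n/k}\ge\tfrac12\min\{1,\mu^*n/k\}.
$$
Separately, the uniform pulls alone earn at least $\mu^*n/k$ in expectation. The expected reward of the epoch is therefore at least
$$
\frac{\mu^*n}{2K^2}\max\Big\{\frac1k,\ \min\Big\{1,\frac{\mu^*n}k\Big\}\Big\}\ge\frac{\mu^*n\rho(n)}{4K^2},
$$
as claimed. ∎

The last two proofs share two observations. First, let $G_j$ be the total reward of $\mathcal M$ in its first $j$ pulls. The subroutines alternate until this total reaches $k$, after which $\mathcal S$ is never used. Hence the $j$th pull of $\mathcal S$ takes place if and only if $G_{j-1}<k$, and it then takes place at step $2j-1$.

Second, $\mathbb P\{\lceil Ut\rceil=s\}=(2s-1)/t^2$ for $1\le s\le t$. Since $U$ is independent of $(J_s)$,
$$
m_t=\sum_{s=1}^t\frac{2s-1}{t^2}\,\mathbb E[\mu_{J_s}].\tag{8}
$$

**Proof of Lemma 5.** In the first $t$ steps, $\mathcal M$ executes a prefix of its first $t$ pulls. These contribute at most $\mathrm{Reg}_{\mathcal M}(t)$ to the regret of $\mathcal B$. The pulls of $\mathcal S$ contribute at most $\mu^*\sum_{j\le t}\mathbb P\{G_{j-1}<k\}$. Lemma 3 thus gives
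$$
\mathrm{Reg}_{\mathcal B}(t)\le2\,\mathrm{Reg}_{\mathcal M}(t)+k.
$$
If $k\le\mu^*t$, then $k\le\sqrt{\mu^*kt}$. Otherwise, $\mathrm{Reg}_{\mathcal B}(t)\le\mu^*t\le\sqrt{\mu^*kt}$. Together with Lemma 1 and $k\le\Gamma_t$, this shows that
$$
\mathrm{Reg}_{\mathcal B}(t)\le\min\big\{265\sqrt{\mu^*kt},\ 657\,\Gamma_t\big\}.\tag{9}
$$

The weights in (8) sum to one, and each is at most $2/t$. Hence $\mu^*-m_t\le2\,\mathrm{Reg}_{\mathcal B}(t)/t$. In addition,
$$
\sum_{t\ge s}\frac{2s-1}{t^2}\le(2s-1)\sum_{t\ge s}\Big(\frac1{t-1/2}-\frac1{t+1/2}\Big)=2,
$$
so $\mathrm{Reg}_{\mathcal A}(T)\le2\,\mathrm{Reg}_{\mathcal B}(T)$. Both assertions now follow from (9). ∎

**Proof of Lemma 6.** Put $t_0=\lceil k/\mu^*\rceil$ and $c_0=2^{-15}K^{-2}$. By (8), the quantity $t^2m_t$ is nondecreasing in $t$. We consider four ranges.

*Range 1: $t\le2$.* The first pull is uniform, so $t^2m_t\ge\mu^*/k$. Since $\rho(t)\le3/k$, we get $m_t\ge\mu^*\rho(t)/12\ge c_0\mu^*\rho(t)$.

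*Range 2: $3\le t\le t_0$.* Let $n$ be the largest member of $\{1,2,4,\dots\}$ with $8n-5\le t$. Then $n>t/16$, and so $\rho(n)\ge\rho(t)/16$.

Epoch $n$ consists of pulls $2n-1,\dots,4n-2$ of $\mathcal S$. On the event $F=\{G_{4n-3}<k\}$, all these pulls take place, at steps $s$ with $4n-3\le s\le8n-5\le t$. Each such step has $2s-1\ge n$. We also have
$$
\mathbb E[G_{4n-3}]\le(4n-3)\mu^*\le\frac{(t-1)\mu^*}2\le\frac k2,
$$
so Markov's inequality gives $\mathbb P\{F\}\ge1/2$. The event $F$ depends only on the run of $\mathcal M$, and is therefore independent of the run of $\mathcal S$. By (8) and Lemma 4,
$$
t^2m_t\ge n\cdot\frac12\cdot\frac{\mu^*n\rho(n)}{4K^2}\ge c_0\,t^2\mu^*\rho(t).
$$

*Range 3: $t_0<t\le\Lambda k/\mu^*$.* Since $\rho(t_0)=1$, the first two ranges give $m_{t_0}\ge c_0\mu^*$. Hence $m_t\ge(t_0/t)^2m_{t_0}\ge c_0\Lambda^{-2}\mu^*$.

*Range 4: $t>\Lambda k/\mu^*$.* Lemma 5 gives $m_t\ge\mu^*/2$.

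Since $\rho(t)\le1$, the lemma holds with $c=c_0\Lambda^{-2}$. ∎
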